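# The Limits of Broad Basins: Worst-Case Width of IPM Design Landscapes for Sensor Allocation under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Optimal Experimental Design (BOED) with integral probability metrics (IPMs) has been reported to give broader regions of near-optimal designs than expected information gain (EIG). We determine how far this observation can be turned into a guarantee when a budget is divided among $m$ sensors with Gaussian noise. The answer depends on a scale-free number $\kappa$, the ratio of a metric-weighted information gain to the optimal utility. Under a moment condition, the designs that attain a fraction $\tau$ of the optimal IPM utility form a region of relative width at least $(1-\tau)/(1+5\sqrt\kappa)$.

This order is sharp. Fix an atomless prior with finite mean, and take the 1-Wasserstein distance, the Energy Distance, or Maximum Mean Discrepancy with a Gaussian or Matérn kernel. Whenever $K$ exceeds a constant multiple of $\log m$, we construct smooth models with $\kappa\le K$ and width $O(K^{-1/2})$, with constants independent of $m$. For the same priors and metrics, every continuous function from the design simplex to $[0,1]$ is a uniform limit of normalized utility landscapes, whereas EIG is always concave. Finally, in a $d$-dimensional linear model with a specially chosen prior, a relative error $O(d^{-1/2})$ in the noise variances costs the IPM-optimal design almost all of its utility. The EIG-optimal design loses only a fraction $O(d^{-1/2})$ of its information gain.

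## 1 Introduction

Bayesian Optimal Experimental Design (BOED) decides how to spend a limited measurement budget. A design $\xi$ is scored by the expected discrepancy between the prior $\mu$ and the posterior $\mu^Y$. The classical score is the expected information gain (EIG) of Lindley (1956),
$$I(\xi)=\mathbb E\,\mathrm{KL}(\mu^Y\,\|\,\mu).$$
Wu, Liang and Yang (2026) replace the Kullback–Leibler (KL) divergence by an integral probability metric (IPM) $\gamma$, such as the 1-Wasserstein distance $W_1$, Maximum Mean Discrepancy (MMD) or Energy Distance (ED):
$$U(\xi)=\mathbb E\,\gamma(\mu,\mu^Y).$$
They bound the additive change of $U$ under errors in the likelihood and the prior. They also report that IPMs are easier to optimize. In their preference-learning experiment, the high-utility region
$$R_\tau=\{\xi:U(\xi)\ge\tau\max U\}$$
is larger for IPMs than for EIG, and coarse grids generally incur less regret.

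We study how large $R_\tau$ must be when $\xi$ divides a budget among $m$ sensors with Gaussian noise. We measure its *width*, the $(m-1)$-th root of its relative volume in the design simplex. The worst case is governed by a ratio $\kappa$ of information to utility, defined in Section 4.1.

**Contributions.** All results concern this Gaussian allocation model.

- **A width guarantee for IPMs.** Under a moment condition, we prove a relative stability inequality that gives width at least $(1-\tau)/(1+5\sqrt\kappa)$. As $\kappa\to0$, the guarantee improves to $1-\tau^2$, which exceeds the guarantee $1-\tau$ for EIG.
- **A matching obstruction.** For every atomless prior with finite mean and the standard IPMs, the smallest width among models with $\kappa\le K$ has order $K^{-1/2}$, provided $K\gtrsim\log m$. The constants do not depend on $m$. In this range, finding a near-optimal design from evaluations with a small adversarial error takes $\Theta(\sqrt K)^{m-1}$ evaluations.
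- **Limits of plug-and-play extensions.** For the same priors, the narrow examples exist for every nontrivial convex discrepancy that is uniformly continuous in $W_1$, including $W_2^2$ on a bounded domain. The normalized landscapes of each such discrepancy approximate every continuous function with values in $[0,1]$.

Section 2 discusses earlier work. Section 3 introduces the model and a linear example. Section 4 states the main results, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

**Geometry-Aware Design Criteria.** Wasserstein criteria were introduced by Helin, Marzouk and Rojo-Garcia (2025) and Kerrigan, Naesseth and Rainforth (2025). Yang, Dong and Wu (2026) compare them numerically with EIG under model discrepancy. The likelihood stability bounds of Helin et al. and Wu et al. are additive. For a change of design, they scale with the amplitude of the signal. Our bound is relative and scales with the square root of the information that the signal carries. We know of no earlier sharp bound on the size of $R_\tau$ for these criteria.

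**Shape of the Value of Information.** Under Gaussian noise, EIG is concave in the sensor precisions (Guo, Shamai and Verdú, 2005; Payaró and Palomar, 2009). General decision-theoretic values need not be concave (Radner and Stiglitz, 1984) or submodular (Krause and Guestrin, 2009). The closest negative result is due to Chen and Waggoner (2017), who prove exponential oracle lower bounds for selecting signals under suitably chosen priors and decision problems. In secret sharing, arbitrary monotone access functions can be realized (Farràs et al., 2017). Here the prior and the discrepancy are fixed in advance, designs are continuous, and we find the order of the information needed to create a peak of a given width.

**Sensitivity to the Noise Level.** Axelrod et al. (2022) show that the sample size of a $d$-dimensional Gaussian location experiment can change by a fraction of order $d^{-1/2}$, and no more, at small Le Cam distance. They also give general bounds in terms of estimation risk. Dytso et al. (2016) bound the width of transitions in the mean squared error in terms of the dimension. Theorem 4.1 is a Bayesian counterpart, with information in place of dimension, that remains useful when the utility is small.

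**Borrowed Tools.** The width guarantee combines the identity of Duncan (1970) with the argument behind Landau's interpolation inequality. The constructions use wiretap codes at finite block length (Wyner, 1975; Yang, Schaefer and Poor, 2019) and additive secret sharing (Ito, Saito and Nishizeki, 1987). They also use Levin's multiscale sampling (see Goldreich, 2017) and small sample spaces (Koller and Megiddo, 1994).

## 3 IPM Utilities for Allocation Designs

### 3.1 Allocation Designs

Let $X\sim\mu$ take values in a closed set $\mathcal X\subseteq\mathbb R^d$, with $\mathbb E|X|<\infty$. There are $m\ge2$ sensors with forward maps $G_i:\mathcal X\to\mathbb R^{n_i}$. A vector $\xi\in[0,\infty)^m$ produces the data
$$Y=G_\xi(X)+Z,\qquad G_\xi=(\sqrt{\xi_1}\,G_1,\dots,\sqrt{\xi_m}\,G_m),\tag{1}$$
where $Z$ is standard Gaussian and independent of $X$. Feasible designs form the simplex $\Delta=\{\xi\ge0:\sum_i\xi_i=1\}$. The A/B test and both high-dimensional benchmarks of Wu et al. have likelihoods equivalent to (1). Their preference model, whose observations are clipped, does not.

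An IPM is $\gamma(\nu,\nu')=\sup_{f\in\mathcal F}(\nu f-\nu'f)$ for a symmetric class $\mathcal F$. We take $\mathcal F$ countable, which loses nothing for $W_1$, ED, or MMD with a continuous kernel. Put
$$\omega(x)=\gamma(\mu,\delta_x),\qquad U_\infty=\mathbb E\,\omega(X).$$
Thus $U_\infty$ is the utility of observing $X$ exactly, and $0\le U\le U_\infty$.

Lowering a coordinate of $\xi$ amounts to adding noise, so Jensen's inequality shows that $U$ is nondecreasing in each coordinate. EIG is nondecreasing and concave, and it vanishes at $0$. Hence
$$I(\xi')\ge\lambda I(\xi)\quad\text{whenever }\xi'\ge\lambda\xi\text{ coordinatewise},\ 0\le\lambda\le1.\tag{2}$$

### 3.2 Motivating Example: The Fragility of IPM Designs

Inequality (2) protects EIG against small errors in the design or in the noise level. IPM utilities lack this protection, even with two linear sensors.

**Proposition 3.1 (A Linear Example).** *Let $\gamma$ be $W_1$, the Euclidean ED, or MMD with kernel $\psi(|x-x'|)$, where $\psi$ is continuous, strictly decreasing and positive definite in every dimension. For $\epsilon\in(0,1/2)$ there is $C$ such that the following holds for all large $d$, with $\delta=C/\sqrt d$. There are a prior on $\{\pm d^{-1/2}\}^d$ and two sensors, each reading a block of coordinates of $\sqrt{2d}\,X$, with these properties.*

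1. *$U(\tfrac12,\tfrac12)\ge(1-\epsilon)U_\infty$, while $U(\xi)\le\epsilon U_\infty$ for all $\xi\in\Delta$ with $|\xi_1-\tfrac12|\ge\delta/2$.*
2. *Suppose a surrogate model takes the two noise variances to be $1+3\delta$ and $1-3\delta$. Every design maximizing the surrogate IPM utility has true utility at most $\epsilon U_\infty$. Every design maximizing the surrogate EIG has true EIG at least $\frac{1-3\delta}{1+3\delta}\max_\Delta I$.*

*Proof.* See Appendix C. ∎

In this example most coordinates of $X$ repeat one hidden bit. The remaining coordinates, which the sensors read, encode two shares of that bit. The metric rewards little except recovering the bit, and this requires both sensors to exceed a sharp threshold.

## 4 Landscape Analysis of IPMs

The example leads to the following question.

> *How narrow can the high-utility region of an IPM be, and which feature of the model limits its width?*

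### 4.1 Mathematical Setup and Notation

**Assumption 1.** $\mathbb E\big[(1+\omega(X))(1+\sum_i|G_i(X)|^2)\big]<\infty$, and $U$ is not identically zero on $\Delta$.

Applied to the centered class $\{f-\mu f\}$, the likelihood stability bound of Wu et al. states that two likelihoods $p,p_*$ have utilities satisfying
$$|U-U_*|\le\mathbb E\big[(\omega(X)+U_\infty)\,\|p(\cdot|X)-p_*(\cdot|X)\|_{L^1}\big].\tag{3}$$
In particular $U$ is continuous in $\xi$. For $\tau\in(0,1)$, the width of $R_\tau\subseteq\Delta$ is
$$w_\tau(U)=\big(\operatorname{vol}R_\tau/\operatorname{vol}\Delta\big)^{1/(m-1)}.$$
We define $w_\tau(I)$ in the same way.

**Definition 4.1 (Information-to-Utility Ratio).** Let $\imath_\xi(x)=\mathrm{KL}\big(p(\cdot|x,\xi)\,\|\,p(\cdot|\xi)\big)$, so that $I(\xi)=\mathbb E\,\imath_\xi(X)$. Set
$$J(\xi)=\mathbb E[\omega(X)\,\imath_\xi(X)],\qquad\kappa=\frac{\sup_\Delta J}{\max_\Delta U}.$$

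Rescaling the metric does not change $\kappa$. For a bounded IPM, $J\le\|\omega\|_\infty I$. In general, convexity of KL gives
$$\imath_\xi(x)\le\tfrac12\,\mathbb E|G_\xi(x)-G_\xi(X)|^2\le|G_\xi(x)|^2+\mathbb E|G_\xi(X)|^2,\tag{4}$$
so $\kappa$ is finite under Assumption 1.

### 4.2 Guaranteed Width

**Theorem 4.1 (Relative Stability Bound).** *Consider model (1) and any IPM, under Assumption 1. If $h\in[0,1]$ and $\xi'\ge(1-h)^2\xi$ coordinatewise, then*
$$U(\xi')\ge(1-h)\,U(\xi)-5h\sqrt{U(\xi)J(\xi)}.\tag{5}$$
*Consequently,*
$$w_\tau(U)\ge1-\Big(1-\frac{1-\tau}{1+5\sqrt\kappa}\Big)^2\ge\frac{1-\tau}{1+5\sqrt\kappa}.$$

*Proof.* See Appendix A. ∎

No smoothness of the forward maps is needed, and no dimension enters. The proof weakens only the part of the signal that cannot be predicted from data already seen. The energy of that part is twice the information gain.

**Contrast with KL Divergence.** If $\xi^*$ maximizes EIG, then (2) shows that its high-utility region contains $\tau\xi^*+(1-\tau)\Delta$. Hence $w_\tau(I)\ge1-\tau$ in every model. The IPM guarantee is better than this for small $\kappa$ and worse for large $\kappa$. We next show that the deterioration is real.

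### 4.3 Worst-Case Width

The construction applies beyond IPMs.

**Definition 4.2 (Geometric Discrepancy).** A geometric discrepancy from $\mu$ is a nonnegative convex function $D$, defined on probability measures on $\mathcal X$ with finite mean, such that $D(\mu)=0$ and $\mathbb E\,D(\delta_X)>0$. In addition, for every $\alpha>0$ there must be $L$ with
$$|D(\nu)-D(\nu')|\le\alpha+L\,W_1(\nu,\nu')\quad\text{for all }\nu,\nu'.\tag{6}$$
We then put $U(\xi)=\mathbb E\,D(\mu^Y)$ and $\omega(x)=D(\delta_x)$, and define $U_\infty$ and $J$ as before.

For $D=\gamma(\mu,\cdot)$, condition (6) follows by coupling from $\gamma(\delta_x,\delta_{x'})\le\alpha+L|x-x'|$. It therefore holds for $W_1$, for the Euclidean ED, and for MMD with a continuous translation-invariant kernel. It also holds for the square of such an MMD, and for $W_2^2$ when $\mathcal X$ is bounded.

**Theorem 4.2 (Narrow Peaks).** *Let $\mu$ be atomless, let $D$ be a geometric discrepancy, and let $\epsilon\in(0,1/2)$. There is $C=C(\mu,D,\epsilon)$ with the following property. For every $m\ge2$, $\xi^*\in\Delta$ and $\delta\in(0,1)$, there are smooth compactly supported maps $G_1,\dots,G_m$ such that:*

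1. *$U(\xi^*)\ge(1-\epsilon)U_\infty$;*
2. *$U(\xi)\le\epsilon U_\infty$ for all $\xi\in\Delta$ with $\|\xi-\xi^*\|_1\ge2\delta$;*
3. *$I(\xi)$ and $J(\xi)/U_\infty$ are at most $C(\delta^{-2}+\log m)$ for all $\xi\in\Delta$.*

*Proof.* See Appendices B and C. ∎

Placing a sharp threshold on every sensor would cost information at least of order $m\delta^{-2}$. The construction instead tests a few random sensors at each of several tolerances. This is why the following bounds match uniformly in $m$.

**Corollary 4.3 (Sharp Width and Search Cost).** *Fix an atomless $\mu$, an IPM for which $\gamma(\mu,\cdot)$ is a geometric discrepancy, $\tau\in(0,1)$ and $0<\zeta<(1-\tau)/2$. There are $c,C>0$, depending only on these, such that the following holds for all $m\ge2$ and $K\ge C\log m$. Let $\mathcal M$ be the class of $m$-sensor models that satisfy Assumption 1 and $\kappa\le K$.*

1. *The smallest width satisfies*
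$$cK^{-1/2}\le\inf_{\mathcal M}w_\tau(U)\le CK^{-1/2}.$$
2. *Suppose the model is accessible only through evaluations of $U$ on $\Delta$, with adversarial error at most $\zeta\max U$. Consider adaptive randomized algorithms that return a point of $R_\tau$ with probability at least $1/2$ for every model in $\mathcal M$. Counting the output as an evaluation, the optimal worst-case number of evaluations lies between $(c\sqrt K)^{m-1}$ and $(C\sqrt K)^{m-1}$.*

*Proof.* See Appendix C. ∎

Without a bound on the information, the landscape can take any shape.

**Theorem 4.4 (Universality).** *Let $\mu$ be atomless and let $D$ be a geometric discrepancy. For every continuous $u:\Delta\to[0,1]$ and every $\epsilon>0$, there are smooth compactly supported maps $G_1,\dots,G_m$ with*
$$\sup_{\xi\in\Delta}\big|U(\xi)/U_\infty-u(\xi)\big|\le\epsilon.$$

*Proof.* See Appendices B and C. ∎

**Contrast with KL Divergence.** These models can have arbitrarily many separated peaks, with prescribed locations and heights, while their EIG remains concave. Exchanging one geometric discrepancy for another cannot remove this worst case. The maps in Theorems 4.2 and 4.4 oscillate on fine scales, and we claim no bound on their derivatives. Proposition 3.1 shows that narrow peaks also occur for linear maps once the prior may be chosen.

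### 4.4 Interpreting $\kappa$

**Weak Signals.** Replace every $G_i$ by $aG_i$ and let $a\to0$. By (4), $J=O(a^2)$. Suppose some $f\in\mathcal F$ is correlated with a coordinate $H$ of some $G_i$. Put the whole budget on that sensor and test with $f$ times the sign of the corresponding observation. This gives
$$\max U\ge\big|\mathbb E\big[(f(X)-\mu f)\,(2\Phi(aH(X))-1)\big]\big|\asymp a,$$
where $\Phi$ is the normal distribution function. Thus $\kappa=O(a)$ and $\liminf w_\tau(U)\ge1-\tau^2$. If only one sensor is informative, EIG is asymptotically linear in its weight, so $w_\tau(I)\to1-\tau$. In this regime the IPM region is provably broader, in agreement with the observation of Wu et al.

**Information That the Metric Ignores.** Large $\kappa$ means that the data carry much information for which the metric pays little. A geometric discrepancy ignores the fine structure of $X$, and the constructions hide their thresholds there.

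Additive stability alone does not cause narrow peaks. Consider total variation (TV), an IPM that obeys (3) but not (6). Its utility is $U=\mathbb E\,\mathrm{TV}(p(\cdot|X,\xi),p(\cdot|\xi))$. By convexity and the triangle inequality, $U$ lies between one half of and the full value of
$$\mathbb E\big[2\Phi\big(|G_\xi(X)-G_\xi(X')|/2\big)-1\big],$$
where $X'$ is an independent copy of $X$. This function is concave in $\xi$, so $w_\tau(U)\ge1-2\tau$ in every model.

## 5 Conclusion

For allocation designs under Gaussian noise, the broad basins observed for IPM utilities have a rigorous counterpart with a precise limit. The guaranteed width exceeds that of EIG when $\kappa$ is small. For atomless priors and the standard IPMs, the worst-case width decays as $\kappa^{-1/2}$ once $\kappa\gtrsim\log m$. Narrow peaks also arise for every other geometric discrepancy.

**Future Work.** We have not determined the worst-case width when $\log m$ is much larger than $\kappa$, or under non-Gaussian noise. It would also be useful to identify physical models in which $\kappa$ stays bounded as the dimension grows.

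## Appendix A. Proof of the Width Guarantee

*Proof of Theorem 4.1.* Write $H=G_\xi$, $U=U(\xi)$ and $J=J(\xi)$. We may assume $U>0$ and, by monotonicity, $\xi'=(1-h)^2\xi$. In Steps 1–4, $H$ is bounded.

*Step 1: Information as a quadratic variation.* Let $W$ be a standard Brownian motion independent of $X$, and put $Y_t=tH(X)+W_t$ for $t\in[0,1]$. Then $Y_1$ is the observation (1). Define
$$\Psi(t,y)=\int e^{\langle y,H(x)\rangle-t|H(x)|^2/2}\mu(dx),\qquad b=\nabla_y\log\Psi.$$
The vector $b(t,y)$ is the mean of $H$ under a tilt of $\mu$, and its Jacobian in $y$ is the corresponding covariance. So $b$ is bounded and uniformly Lipschitz in $y$. Put
$$M=\int_0^1\langle H(X)-b(t,Y_t),dW_t\rangle,\qquad V=\int_0^1|H(X)-b(t,Y_t)|^2dt.$$
Since $\partial_t\Psi+\frac12\nabla_y\!\cdot\!\nabla_y\Psi=0$, Itô's formula gives $d\log\Psi(t,Y_t)=\langle b,dY_t\rangle-\frac12|b|^2dt$. Hence
$$\log\frac{p(Y_1|X)}{p(Y_1)}=\langle Y_1,H(X)\rangle-\tfrac12|H(X)|^2-\log\Psi(1,Y_1)=M+\tfrac12V.$$
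As $\mathbb E[M|X]=0$, we obtain the conditional form of Duncan's identity,
$$\mathbb E[V|X]=2\,\imath_\xi(X).\tag{7}$$

*Step 2: A path of weaker experiments.* Fix $\epsilon>0$. Since $\mathcal F$ is countable, we can choose $f_y\in\mathcal F$ measurably so that $\mu^yf_y-\mu f_y\ge\gamma(\mu,\mu^y)-\epsilon$ for almost every $y$. Let $\varphi(x,y)=f_y(x)-\mu f_y$, so that $|\varphi(x,y)|\le\omega(x)$. For $k\in[0,1]$, define
$$L_k=e^{-kM-k^2V/2},\qquad g(k)=\mathbb E[L_k\,\varphi(X,Y_1)].$$
Then $U-\epsilon\le g(0)\le U$.

By Girsanov's theorem, under the measure $L_k\,d\mathbb P$ the variable $X$ still has law $\mu$, and
$$\widetilde Y_t:=Y_t-k\int_0^tb(s,Y_s)\,ds=(1-k)\,tH(X)+\widetilde W_t,$$
where $\widetilde W$ is a Brownian motion independent of $X$. Because $b$ is Lipschitz, this integral equation determines $Y$ from $\widetilde Y$. The posterior given the path $\widetilde Y$ depends only on $\widetilde Y_1$, which is the observation for the design $(1-k)^2\xi$. Conditioning on $\widetilde Y$ therefore gives
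$$|g(k)|\le U\big((1-k)^2\xi\big)\le U,\qquad g(1)=0.\tag{8}$$

*Step 3: A second-order expansion.* With $\ell=\log L_k$, we have
$$L_k-1+kM=(e^\ell-1-\ell)-k^2V/2.$$
This is a difference of two nonnegative variables. By (7) and $\mathbb E[L_k|X]=1$, each has conditional mean $k^2\imath_\xi(X)$ given $X$. Setting $s=\mathbb E[M\varphi(X,Y_1)]$, we get
$$|g(k)-g(0)+ks|\le2k^2J.\tag{9}$$

*Step 4: Bounding the slope.* By (9), $s\le(g(0)-g(k))/k+2kJ$ for $k\in(0,1]$. We apply (8) in two cases.

- If $J\le U$, take $k=1$. Then $s\le U+2J\le U+2\sqrt{UJ}$.
- If $J>U$, take $k=\sqrt{U/J}$. Then $s\le2U/k+2kJ=4\sqrt{UJ}$.

In both cases $s\le U+4\sqrt{UJ}$. Applying (8) and (9) at $k=h$ and letting $\epsilon\to0$ yields
$$U\big((1-h)^2\xi\big)\ge(1-h)U-4h\sqrt{UJ}-2h^2J.$$
If $2h\sqrt J\le\sqrt U$, the last term is at most $h\sqrt{UJ}$, and (5) follows. Otherwise the right side of (5) is negative, and there is nothing to prove.

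*Step 5: Unbounded maps.* Apply the result to $H^n=H\mathbf 1\{|H|\le n\}$. Both utilities converge, by (3) and dominated convergence. The information for $H^n$ at $x$ is the expectation over $Z$ of
$$-\log\int e^{-|Z+H^n(x)-H^n(x')|^2/2}\mu(dx')-\tfrac12|Z|^2.$$
This expression converges pointwise. By Jensen's inequality, its absolute value is at most $2(|Z|^2+|H(x)|^2+\mathbb E|H(X)|^2)$. Assumption 1 then gives convergence of $J$, which proves (5).

*Step 6: Width.* Let $\xi^*$ maximize $U$ on $\Delta$. Put $h=(1-\tau)/(1+5\sqrt\kappa)$ and $\lambda=(1-h)^2$. Since $J(\xi^*)\le\kappa U(\xi^*)$, inequality (5) shows that $R_\tau\supseteq\lambda\xi^*+(1-\lambda)\Delta$. This set has width $1-\lambda\ge h$. ∎

## Appendix B. Construction of the Forward Models

We first build experiments that either reveal a finite-valued variable $\theta$ or hide it. We then take $\theta$ to be a quantization of $X$.

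### B.1 A Threshold Code

The following is a standard wiretap coding bound. We prove the form that we need.

**Lemma B.1.** *There is an absolute constant $C_0$ with the following property. For $q\ge2$, $\rho\in(0,1]$ and $\eta\in(0,1)$, there are $n\le C_0\rho^{-2}\log(2q/\eta)$, an integer $N$, and a map $c:\mathbb Z_q\times\{1,\dots,N\}\to\{\pm1\}^n$ as follows. Let $P_{a,t}$ be the law of $\sqrt t\,c(a,B)+Z$, with $B$ uniform.*

1. *For each $t\ge1$, some decoder returns $a$ with $P_{a,t}$-probability at least $1-\eta$, for every $a$.*
2. *For each $t\le1-\rho$, some law $Q_t$ satisfies $\mathrm{TV}(P_{a,t},Q_t)\le\eta$ for every $a$.*

*Proof.* Lowering $t$ amounts to adding noise, so it suffices to treat $t=1$ and $t=1-\rho$.

Let $\mathsf C(t)$ be the mutual information between a fair sign $S$ and $\sqrt t\,S+Z$. Its derivative is half the minimum mean squared error of estimating $S$ (Guo et al., 2005). So $\mathsf C'\ge c_0$ on $[0,1]$, for an absolute $c_0\in(0,1)$.

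Let $Q_t$ be the law of $\sqrt t\,c+Z$ for $c$ uniform on $\{\pm1\}^n$, and put
$$j_t(c,v)=\log\frac{d\mathcal N(\sqrt t\,c,\mathrm{Id})}{dQ_t}(v)=\sum_{k=1}^n\log\big(1+\tanh(\sqrt t\,c_kv_k)\big).$$
For $t\le1$, the variable $j_t(c,\sqrt t\,c+Z)$ has mean $n\mathsf C(t)$ and is $2\sqrt n$-Lipschitz in $Z$. By Gaussian concentration, each of its tails beyond distance $g$ from the mean has probability at most $e^{-g^2/(8n)}$. Take
$$g=c_0n\rho/4,\qquad R=n\mathsf C(1)-2g\ge n\mathsf C(1-\rho)+2g,\qquad N=\lceil e^R\rceil\le2e^R,$$
and draw the $qN$ codewords independently and uniformly.

At $t=1$, decode by looking for a unique index whose codeword has $j_1>R+g$. The transmitted word fails this test with probability at most $e^{-g^2/(8n)}$. Any other word is independent of the output and has $\mathbb E e^{j_1}=1$, so it passes with probability at most $e^{-R-g}$. For each $a$, the mean decoding error is at most $e^{-g^2/(8n)}+2qe^{-g}$.

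At $t=1-\rho$, the density $dP_{a,t}/dQ_t$ at a fixed $v$ is an average of $N$ independent copies of $e^{j_t}$, which has mean one. Split each copy according to whether $j_t\le R-g$. The lower parts have second moment at most $e^{R-g}$, so their average has mean absolute deviation at most $e^{-g/2}$. The average of the upper parts has mean absolute deviation at most twice its mean. After integration against $Q_t$, that mean is an upper tail probability, at most $e^{-g^2/(8n)}$. Hence
$$\mathbb E\,\mathrm{TV}(P_{a,t},Q_t)\le e^{-g/2}+e^{-g^2/(8n)}.$$

The sum of both errors over all $a$ has mean at most $5q^2\exp(-c_0^2n\rho^2/128)$. This is at most $\eta$ for some $n$ of the stated size, so some codebook works. ∎

### B.2 Locks, Gates and Plans

A *lock* $\ell$ consists of a sensor $i_\ell$, a level $a_\ell>0$, a tolerance $\rho_\ell\in(0,1]$ and a weight $\beta_\ell>0$. At the design $\xi$, it is *open* if $\xi_{i_\ell}\ge a_\ell$ and *shut* if $\xi_{i_\ell}\le(1-\rho_\ell)a_\ell$. It may be neither.

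A *gate* is a nonempty finite list of locks. It is open if all its locks are open, and shut if at least one is shut.

A *plan* consists of a random seed $T$ in a finite set $\mathcal T$ and, for each seed value, a finite and possibly empty family of gates. The weights of the locks under one seed value sum to at most one. Different occurrences of a lock count as distinct locks. Put
$$p^-(\xi)=\mathbb P(\text{some gate of }T\text{ is open}),\qquad p^+(\xi)=\mathbb P(\text{some gate of }T\text{ is not shut}).$$

Let $\theta$ take values in $\mathbb Z_q$. Let $S_p$ equal $\theta$ with probability $p$ and a blank symbol otherwise, using a coin independent of $\theta$. We call $Y$ a *$(p^-,p^+,\eta)$-erasure* of $\theta$ if the following two conditions hold.

- **(a)** For some function $\widehat S$ of $Y$, the law of $(\theta,\widehat S)$ is within TV distance $\eta$ of that of $(\theta,S_{p^-})$.
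- **(b)** The law of $(\theta,Y)$ is within TV distance $\eta$ of that of $(\theta,Y')$, where $Y'$ is generated from $S_{p^+}$ by a Markov kernel.

**The signals of a plan.** Fix $\eta\in(0,1)$ and take $T$ independent of $\theta$. For each gate, independently, draw shares $A_\ell\in\mathbb Z_q$, one per lock, uniformly subject to having sum $\theta$. For each lock, take a code $c_\ell$ of length $n_\ell$ from Lemma B.1, with tolerance $\rho_\ell$ and error $\eta\beta_\ell/2$, and an independent uniform index $B_\ell$. The signal $G_i^0$ of sensor $i$ consists of the following blocks:

- a header $\lambda e_T\in\mathbb R^{\mathcal T}$, where $e_T$ is a coordinate vector and $\lambda^2=4\log(2|\mathcal T|/\eta)$;
- for each lock with $i_\ell=i$, the block $a_\ell^{-1/2}c_\ell(A_\ell,B_\ell)$ if $\ell$ belongs to the seed value $T$, and a zero block otherwise.

These signals are functions of $\theta$ and of a finite-valued auxiliary variable independent of $\theta$. That variable lists $T$, the $B_\ell$, and all but one share of each gate. For $\xi\in\Delta$, the mean energy is
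$$\mathcal E(\xi):=\mathbb E|G_\xi^0|^2=\lambda^2+\mathbb E\sum_{\ell\text{ under }T}n_\ell\,\frac{\xi_{i_\ell}}{a_\ell}.\tag{10}$$

**Lemma B.2.** *For $\xi\in\Delta$, the observation $Y=G_\xi^0+Z$ is a $(p^-(\xi),p^+(\xi),\eta)$-erasure of $\theta$. If $|\mathcal T|=1$, the header may be omitted and the claim holds for all $\xi\ge0$.*

*Proof.* (a) Add the observed headers with weights $\sqrt{\xi_i}$. Since $\sum_i\xi_i=1$, the result is $\lambda e_T$ plus standard Gaussian noise. Its largest coordinate identifies $T$ except with probability at most $|\mathcal T|e^{-\lambda^2/4}=\eta/2$.

The block of a lock under $T$ is observed as in Lemma B.1, with $t=\xi_{i_\ell}/a_\ell$. If the decoded seed has an open gate, decode the shares of that gate and output their sum. Otherwise output a blank. The additional error probability is at most $\sum_\ell\eta\beta_\ell/2\le\eta/2$.

(b) Given $\theta$, $T$ and the shares, the observed blocks are independent. Replace the block of each shut lock under $T$ by an independent draw from its law $Q_t$, and call the result $Y'$. This changes the joint law by at most $\eta/2$.

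If all gates of $T$ are shut, $Y'$ involves only a proper subset of the shares of each gate. Those shares are jointly uniform and independent of $(\theta,T)$. Hence the law of $Y'$ given $\theta$ has the form $p^+K_\theta+(1-p^+)K_*$, where the law $K_*$ does not depend on $\theta$. This proves (b). ∎

### B.3 From Erasures to Utilities

**Lemma B.3.** *Let $D$ be a geometric discrepancy satisfying (6) with constants $\alpha,L$. Let $\theta\in\mathbb Z_q$ be a function of $X$. Let $(x_k)_{k\in\mathbb Z_q}$ be points of $\mathcal X$ with diameter at most $\Lambda$, and put $e=\mathbb E|X-x_\theta|$. If $Y$ is a $(p^-,p^+,\eta)$-erasure of $\theta$, then*
$$p^-U_\infty-\mathrm{err}\le\mathbb E\,D(\mu^Y)\le p^+U_\infty+\mathrm{err},\qquad\mathrm{err}=4\alpha+2Le+3L\Lambda\eta.$$

*Proof.* For a law $\pi$ on $\mathbb Z_q$, let $F(\pi)=D(\sum_k\pi_k\delta_{x_k})$. This function is convex, and
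$$|F(\pi)-F(\pi')|\le\alpha+L\Lambda\,\mathrm{TV}(\pi,\pi').$$
For any observation $O$, put $v(O)=\mathbb E\,F(\mathrm{Law}(\theta|O))$. By Jensen's inequality, passing $O$ through a Markov kernel cannot increase $v$. Coupling $X$ with $x_\theta$ in (6), and using $D(\mu)=0$, gives
$$|\mathbb E\,D(\mu^Y)-v(Y)|\le\alpha+Le,\qquad|v(S_p)-pU_\infty|\le\alpha+Le.\tag{11}$$

Suppose the laws of $(\theta,O)$ and $(\theta,O')$ are within TV distance $\eta$. Write them as $P(do)\pi_o$ and $P'(do)\pi'_o$. Then $\mathrm{TV}(P,P')\le\eta$, and the triangle inequality gives $\int\mathrm{TV}(\pi_o,\pi'_o)P(do)\le2\eta$. The oscillation of $F$ is at most $\alpha+L\Lambda$. Therefore
$$|v(O)-v(O')|\le\alpha+2L\Lambda\eta+(\alpha+L\Lambda)\,\mathrm{TV}(P,P')\le2\alpha+3L\Lambda\eta.$$
Conditions (a) and (b) now yield
$$v(S_{p^-})-2\alpha-3L\Lambda\eta\le v(Y)\le v(S_{p^+})+2\alpha+3L\Lambda\eta.$$
Combining this with (11) proves the lemma. ∎

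**Lemma B.4.** *Let $\mu$ be atomless, let $D$ be a geometric discrepancy, and let $\epsilon>0$. There are $q$ and $\eta$, depending only on $(\mu,D,\epsilon)$, with the following property. For every $m$ and every plan, there are smooth compactly supported maps $G_i$ such that, on $\Delta$,*
$$p^--\epsilon\le U/U_\infty\le p^++\epsilon,\qquad\max\{I,\ J/U_\infty\}\le4\mathcal E+4.$$

*Proof.* Take $\alpha=\epsilon U_\infty/12$ and the corresponding $L$. Since $\mathbb E|X|<\infty$, there is a partition of $\mathcal X$ into $q\ge2$ cells, with label $\theta$ and representative points $x_k$, such that $2Le\le\epsilon U_\infty/3$. Choose $\eta<1/2$ with $6L\Lambda\eta\le\epsilon U_\infty/3$.

Let $\mu_\omega=\omega\mu/U_\infty$. Lyapunov's theorem states that an atomless finite vector measure has convex range. We can therefore split each cell into finitely many pieces that carry the same prescribed fractions of its $\mu$-mass and its $\mu_\omega$-mass. This realizes the auxiliary variable of Section B.2 as a function of $X$. Under both measures it has the required law and is independent of $\theta$.

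The signals $G_i^0$ are now simple functions on $\mathcal X$. Since $|G_\xi^0|^2$ depends only on $T$, it has mean $\mathcal E(\xi)$ under both measures.

Choose smooth compactly supported $G_i$ with $\int|G_i-G_i^0|^2\,d(\mu+\mu_\omega)\le\eta^2$. For $\xi\in\Delta$, the same bound holds for $G_\xi-G_\xi^0$. The law of $(\theta,Y)$ changes in total variation by at most $\mathbb E|G_\xi-G_\xi^0|\le\eta$. By Lemma B.2, the new observation is a $(p^-,p^+,2\eta)$-erasure, and Lemma B.3 gives the bounds on $U$.

Finally, $|G_\xi|^2$ has mean at most $2\mathcal E+2$ under both measures. Integrating (4) against each of them gives the bounds on $I$ and $J$. ∎

## Appendix C. Proofs of the Worst-Case Results

*Proof of Theorem 4.2.* Take $q,\eta$ from Lemma B.4 with accuracy $\epsilon/2$. Let $k=\lceil2/\epsilon\rceil$, and let $r$ be the least integer with $2^{-r}\le\delta/2$, so that $2^r<4/\delta$.

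*Part 1: The plan.* Each seed value has one gate. For $j=0,\dots,r$, this gate has $k2^j$ locks of tolerance $2^{j-r}$ and weight $4^{-j}/(2k)$. The weights sum to at most one, and the number of locks is $n_0\le8k/\delta$.

The seed is the list of sensors $(i_\ell)$. We take these pairwise independent, each with law $\xi^*$, and set $a_\ell=\xi^*_{i_\ell}$. The pairwise marginals of such a list form a vector of dimension at most $(n_0m)^2$. By Carathéodory's theorem, the marginals of the fully independent law are also attained by a law with $|\mathcal T|\le(n_0m)^2+1$ atoms. We use that law.

*Part 2: The utility.* At $\xi^*$ every lock is open. So $p^-(\xi^*)=1$, which proves claim 1.

Suppose $\|\xi-\xi^*\|_1\ge2\delta$. Draw $i$ from $\xi^*$ and put $z=(1-\xi_i/\xi_i^*)_+\in[0,1]$. Then
$$\mathbb Ez=\sum_i(\xi_i^*-\xi_i)_+=\tfrac12\|\xi-\xi^*\|_1\ge2^{1-r}.$$
A lock of tolerance $\rho$ is shut with probability $\mathbb P(z\ge\rho)$. Summing a geometric series gives
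$$\sum_{j=0}^r2^{j-r}\mathbf 1\{z\ge2^{j-r}\}\ge z-2^{-r}.$$
The number $N_s$ of shut locks therefore satisfies $\mathbb EN_s\ge k2^r(\mathbb Ez-2^{-r})\ge k$. Pairwise independence gives $\operatorname{Var}N_s\le\mathbb EN_s$. By Chebyshev's inequality,
$$p^+(\xi)=\mathbb P(N_s=0)\le1/k\le\epsilon/2.$$
This proves claim 2.

*Part 3: The information.* For every $\xi\in\Delta$, we have $\mathbb E[\xi_{i_\ell}/\xi^*_{i_\ell}]\le1$. By (10) and Lemma B.1,
$$\mathcal E(\xi)\le4\log\frac{2|\mathcal T|}{\eta}+C_0k\,4^r\sum_{j=0}^r2^{-j}\log\frac{8kq\,4^j}{\eta}.$$
The sum is bounded uniformly in $r$. Hence $\mathcal E\le C(\delta^{-2}+\log m)$, with $C$ depending only on $k,q,\eta$. Lemma B.4 gives claim 3. ∎

*Proof of Corollary 4.3.* The lower bound on the width is Theorem 4.1.

For the upper bound, use Theorem 4.2 with $\epsilon=\min\{\tau,\zeta\}/3$. Its models satisfy Assumption 1 and have $\kappa\le C_1(\delta^{-2}+\log m)$ for a constant $C_1$. If $K\ge4C_1\log m$, then $\delta=\sqrt{2C_1/K}$ is less than one and gives $\kappa\le K$.

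Let $B(\xi^*)=\{\xi\in\Delta:\|\xi-\xi^*\|_1<2\delta\}$. Outside this set,
$$U\le\frac{\epsilon}{1-\epsilon}\max U<\min\{\tau,\zeta\}\max U.$$
Thus $R_\tau\subseteq B(\xi^*)\subseteq\xi^*+\delta(\Delta-\Delta)$. The inequality of Rogers and Shephard (1957) states that $\operatorname{vol}(A-A)\le\binom{2n}{n}\operatorname{vol}A$ for an $n$-dimensional convex body $A$. So $B(\xi^*)$ has relative volume at most $(4\delta)^{m-1}$, and $w_\tau(U)\le4\delta$.

For the upper bound on evaluations, put $h=(1-\tau-2\zeta)/(1+5\sqrt K)$ and evaluate $\lceil h^{-(m-1)}\rceil$ independent uniform designs. By Theorem 4.1, one of them lies in $R_{\tau+2\zeta}$ with probability at least $1-1/e$. In that case, the design with the largest reported value lies in $R_\tau$.

For the lower bound, use the models above and let the oracle answer $0$ outside $B(\xi^*)$. Run an algorithm that uses at most $N$ evaluations against the answers $0,0,\dots$, and record its points, including its output. If none lies in $B(\xi^*)$, its run against the actual oracle is identical and fails. Averaged over a uniform $\xi^*$, the probability that some recorded point lies in $B(\xi^*)$ is at most $N(4\delta)^{m-1}$. Success probability $1/2$ for every $\xi^*$ therefore requires
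$$N\ge\tfrac12(4\delta)^{-(m-1)}\ge(8\delta)^{-(m-1)}.\qquad∎$$

*Proof of Theorem 4.4.* Take an integer $N>m$. Consider the finitely many vectors $a=\lfloor N\xi\rfloor/N$, rounded coordinatewise, with $\xi\in\Delta$. They satisfy $1-m/N\le\|a\|_1\le1$. The gate of $a$ has one lock for each $i$ with $a_i>0$, with sensor $i$, level $a_i$ and tolerance $1/N$. Put $u_a=u(a/\|a\|_1)$.

Let $T$ be uniform on $\{1,\dots,N\}$. Assign to the seed value $t$ the gates with $u_a\ge t/N$, and give their locks equal weights. Then $p^-(\xi)$ is within $1/N$ of the largest $u_a$ over open gates. Likewise, $p^+(\xi)$ is within $1/N$ of the largest $u_a$ over gates that are not shut.

At every $\xi\in\Delta$, the gate of $\lfloor N\xi\rfloor/N$ is open. If the gate of $a$ is not shut, then both $\xi$ and $a/\|a\|_1$ dominate $(1-1/N)a$, whose mass is at least $1-(m+1)/N$. Their $\ell_1$ distance is thus at most $2(m+1)/N$.

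By uniform continuity of $u$, both $p^-$ and $p^+$ are within $\epsilon/2$ of $u$ for large $N$. Lemma B.4 with accuracy $\epsilon/2$ completes the proof. ∎

*Proof of Proposition 3.1.* We have $\gamma(\delta_x,\delta_{x'})=\chi(|x-x'|)$, where $\chi(r)$ equals $r$, $\sqrt{2r}$ or $\sqrt{2\psi(0)-2\psi(r)}$. So (6) holds on $\mathbb R^d$ with constants independent of $d$ and of the prior. Put $\epsilon'=\epsilon\chi(1)/4$. Take $\alpha=\epsilon'/12$, the corresponding $L$, and $\eta\in(0,1)$ with $6L\eta\le\epsilon'/3$.

Use the plan with one seed value and one gate. The gate has one lock on each sensor, with level $1/2$, tolerance $\delta$ and weight $1/2$. Let $\theta$ be uniform on $\mathbb Z_2$. Both locks use a code $c$ of length $n\le C_2\delta^{-2}=C_2d/C^2$, where $C_2$ depends only on $\eta$. Define
$$X=d^{-1/2}\big((-1)^\theta\mathbf 1_{d-2n},\ c(A_1,B_1),\ c(A_2,B_2)\big),\qquad x_\theta=d^{-1/2}\big((-1)^\theta\mathbf 1_{d-2n},\,0,\,0\big).$$
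The signals of Section B.2, without headers, are exactly the last two blocks of $\sqrt{2d}\,X$. Moreover, $e=\sqrt{2n/d}$ and $\Lambda\le2$.

Choose $C$ so large that $2Le\le\epsilon'/3$ and $2n\le3d/4$. Two independent draws $X,X'$ then satisfy $|X-X'|\ge1$ with probability at least $1/2$. Hence
$$U_\infty\ge\tfrac12\,\mathbb E\,\chi(|X-X'|)\ge\chi(1)/4.$$
The error in Lemma B.3 is at most $\epsilon'\le\epsilon U_\infty$. Lemmas B.2 and B.3 now give, for all $\xi\ge0$,
$$U(\xi)\ge(1-\epsilon)U_\infty\ \text{ if }\min_i\xi_i\ge\tfrac12,\qquad U(\xi)\le\epsilon U_\infty\ \text{ if }\min_i\xi_i\le\tfrac{1-\delta}2.$$
This proves claim 1.

Let $d$ be so large that $\delta<1/3$. The surrogate utility at $\xi$ is $U\big(\frac{\xi_1}{1+3\delta},\frac{\xi_2}{1-3\delta}\big)$. It is at least $(1-\epsilon)U_\infty$ at $\xi_1=(1+3\delta)/2$. Every maximizer must therefore have
$$\xi_1>(1-\delta)(1+3\delta)/2\ge(1+\delta)/2.$$
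By claim 1, its true utility is at most $\epsilon U_\infty$.

By (2), the surrogate EIG lies between $I/(1+3\delta)$ and $I/(1-3\delta)$ at every design. This gives the statement about EIG in claim 2. ∎
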